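# A scaling proof of the n/s bound for randomized roundings of D-optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouhtou, Gaubert and Sagnol showed that, when $n$ out of $s$ experiments must be chosen, rounding a continuous $D$-optimal design yields an observable subspace whose expected dimension is at least $n/s$ times the optimum. This holds for proportional rounding, and for pipage rounding if no weight exceeds 1. We give a short, self-contained proof. It compares the optimal design with one rescaled copy of itself and then applies the Cauchy–Schwarz inequality. It uses no equivalence theorem, no derivative of a matrix function and no submodularity. The same proof covers pipage rounding on every instance, provided the bounds $w_i\le 1$ are imposed in the relaxation.

**Keywords:** Optimal design of experiments, $D$-optimality, Rank maximization, Randomized rounding.

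## 1 Introduction and setting of the problem

An experimenter who can afford only a few of the available experiments may be unable to identify all the parameters of a linear model. A reasonable goal is then to identify as many independent linear combinations of them as possible. A common heuristic computes a continuous $D$-optimal design and rounds it. We refer to Pukelsheim [10] for the statistical background.

Bouhtou, Gaubert and Sagnol [4, Theorem 3.6] established a guarantee for two randomized versions of this heuristic. Their argument combines a bound on the optimal weights, two lemmas proved by induction, and a theorem of Calinescu, Chekuri, Pál and Vondrák on the extension by expectation of a submodular function (see [5]). A proof of the weight bound was published by Sagnol [11, Proposition 3.1 and Appendix B]. It covers Kiefer's criteria for all $p\in[0,1]$, and it rests on the general equivalence theorem [8] and on lemmas about directional derivatives of matrix functions.

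The aim of this note is to prove the guarantee without these tools. We keep from [4] the idea of measuring a set of experiments by its weight, but we look at the experiments that the rounding *discards*. Section 2 shows that the fraction of dimensions left unobserved is at most the fraction of weight discarded. Section 3 shows that the latter fraction is at most $1-n/s$ on average. The proofs use no result from the papers cited.

Let $1\le n\le s$ be integers and let $[s]=\{1,\dots,s\}$. Experiment $i\in[s]$ provides a noisy observation of $A_i\boldsymbol\theta$, where $\boldsymbol\theta\in\mathbb R^m$ is unknown and $A_i$ may have any number of rows. For $\mathbf w\in\mathbb R_+^s$ and $S\subseteq[s]$, put

$$M_i=A_i^TA_i,\qquad M(\mathbf w)=\sum_{i=1}^s w_iM_i,\qquad w(S)=\sum_{i\in S}w_i .$$

The *rank optimization* problem is

$$\max_{S\subseteq[s],\ |S|\le n}\ \varphi_0(S):=\operatorname{rank}\sum_{i\in S}M_i, \tag{$P_0$}$$

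and $S^*$ denotes one of its solutions. As in [4], we take $\sum_{i=1}^s M_i$ to be invertible. If it is not, one restricts all the matrices to its range, which leaves $\varphi_0$ unchanged.

A *continuous $D$-optimal design* is a solution $\mathbf w^*$ of

$$\max\Big\{\det M(\mathbf w):\ \mathbf w\in\mathbb R_+^s,\ \sum_i w_i\le n\Big\}. \tag{1}$$

The uniform design has a positive determinant, so $M(\mathbf w^*)$ is positive definite. Moreover $\sum_i w_i^*=n$, since otherwise $\mathbf w^*$ could be scaled up.

## 2 D-optimality and the unobserved subspace

The directions that the experiments in $S$ cannot see form the subspace $K_S=\ker\sum_{i\in S}M_i=\bigcap_{i\in S}\ker A_i$, of dimension $m-\varphi_0(S)$. All the information on $K_S$ comes from the other experiments. If these carried little weight while $K_S$ was large, raising their weights would improve the design. The next proof makes this precise.

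**Proposition 2.1** *Let $\mathbf w^*$ be a continuous $D$-optimal design, let $S\subseteq[s]$, and let $R=[s]\setminus S$. Then*

$$\frac{m-\varphi_0(S)}{m}\ \le\ \frac{w^*(R)}{n}. \tag{2}$$

**Proof.** Replacing every $A_i$ by $A_iM(\mathbf w^*)^{-1/2}$ preserves ranks and multiplies the objective of (1) by a positive constant. So we may assume that $M(\mathbf w^*)=I$. The matrix

$$Y=\sum_{i\in R}w_i^*M_i=I-\sum_{i\in S}w_i^*M_i$$

is positive semidefinite, and it acts as the identity on $K_S$. Hence, for $t>0$, all eigenvalues of $I+tY$ are at least 1, and at least $d=m-\varphi_0(S)$ of them equal $1+t$.

Multiply the weights in $R$ by $1+t$, and then divide all weights by $c=1+t\,w^*(R)/n$. The new design has total weight $n$ and information matrix $(I+tY)/c$. By optimality of $\mathbf w^*$, the determinant of this matrix is at most 1. Therefore

$$(1+t)^d\ \le\ \det(I+tY)\ \le\ \Big(1+t\,\frac{w^*(R)}{n}\Big)^m .$$

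The two outer polynomials agree at $t=0$. Comparing their coefficients of $t$ gives $d\le m\,w^*(R)/n$. $\square$

Inequality (2) is Proposition 3.3 of [4], written for the complement of $S$. For a single experiment $S=\{i\}$, it goes back to Atwood [2], Pukelsheim [9], and Harman and Trnovská [6]. It can also be obtained by first establishing the equivalence theorem and then using $\operatorname{trace}X\le\operatorname{rank}X$ for $0\preceq X\preceq I$, a bound that Harvey and Olver [7, Appendix C.1] apply to decompositions of the identity. The proof above replaces both steps by one comparison of determinants. Extracting a dimension inequality by scaling is a familiar device, notably for Brascamp–Lieb inequalities [3].

## 3 Approximation factor for the two roundings

We recall the two procedures. Each turns a vector $\mathbf w\in\mathbb R_+^s$ of total weight $n$ into a random set $\hat S$ of $n$ experiments.

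*Proportional rounding* [4] makes $n$ draws without replacement. Each draw picks one of the remaining experiments with probability proportional to its weight, or uniformly if all remaining weights vanish.

*Randomized pipage rounding* [1,5] requires $\mathbf w\in[0,1]^s$ and starts from $\mathbf y=\mathbf w$. As long as $\mathbf y$ is not integral, it has two fractional coordinates $i\ne j$, because its sum is an integer. With $a=\min(1-y_i,y_j)$ and $b=\min(y_i,1-y_j)$, we move to

$$\mathbf y+a(\mathbf e_i-\mathbf e_j)\ \text{ with probability }\frac{b}{a+b},\qquad \mathbf y-b(\mathbf e_i-\mathbf e_j)\ \text{ with probability }\frac{a}{a+b}.$$

Each step preserves the sum and makes at least one more coordinate integral. After at most $s$ steps, $\mathbf y$ is the indicator vector of a set $\hat S$ of size $n$. Every step has mean zero, so $\mathbb P(i\in\hat S)=w_i$ for all $i$.

The next lemma expresses the classical fact that sampling in proportion to weight favors heavy items. Its first case is the inequality of [4, Lemma 3.4]. Finer comparisons of sampling plans can be found in Yu [12].

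**Lemma 3.1** *Let $\mathbf w\in\mathbb R_+^s$ have total weight $n$. Suppose that $\hat S$ is obtained by proportional rounding of $\mathbf w$, or that $\hat S$ is any random set with $\mathbb P(i\in\hat S)=w_i$ for all $i$. Then*

$$\mathbb E\big[w([s]\setminus\hat S)\big]\le n\Big(1-\frac ns\Big).$$

**Proof.** Both cases follow from the Cauchy–Schwarz inequality $\sum_{i\in R}w_i^2\ge w(R)^2/|R|$.

In proportional rounding, let $R$ be the set remaining after $k<n$ draws. If $w(R)>0$, the next draw removes an expected weight of $\sum_{i\in R}w_i^2/w(R)\ge w(R)/(s-k)$. The expected remaining weight is thus at most $\frac{s-k-1}{s-k}\,w(R)$, which is also true if $w(R)=0$. After $n$ draws, it is at most

$$n\cdot\frac{s-1}{s}\cdot\frac{s-2}{s-1}\cdots\frac{s-n}{s-n+1}=n\,\frac{s-n}{s}.$$

In the second case, the expectation equals $\sum_i w_i(1-w_i)\le n-n^2/s$. $\square$

**Theorem 3.2 (Approximation factor, [4, Theorem 3.6])** *Let $\mathbf w^*$ be a continuous $D$-optimal design. Let $\hat S$ be its proportional rounding or, if $\mathbf w^*\in[0,1]^s$, its randomized pipage rounding. Then $\hat S$ is feasible for $(P_0)$, and*

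$$\mathbb E[\varphi_0(\hat S)]\ \ge\ \frac ns\,m\ \ge\ \frac ns\,\varphi_0(S^*).$$

**Proof.** Both procedures return $n$ experiments. Taking expectations in (2) and applying Lemma 3.1 gives $1-\mathbb E[\varphi_0(\hat S)]/m\le 1-n/s$. Finally, $\varphi_0(S^*)\le m$. $\square$

The hypothesis $\mathbf w^*\in[0,1]^s$ fails on some instances. Since the proof of Proposition 2.1 raises only discarded weights, it still applies when these bounds are made part of the relaxation.

**Corollary 3.3 (Bounded weights)** *Let $\mathbf w^\circ$ maximize $\det M(\mathbf w)$ over $\{\mathbf w\in[0,1]^s:\sum_iw_i=n\}$. Then its randomized pipage rounding satisfies $\mathbb E[\varphi_0(\hat S)]\ge\frac ns\,m$.*

**Proof.** The uniform design is feasible, so $M(\mathbf w^\circ)$ is positive definite. Pipage rounding never changes a coordinate equal to 1, so $w_i^\circ<1$ for every $i\notin\hat S$. The rescaled design in the proof of Proposition 2.1, built from $\mathbf w^\circ$ and $S=\hat S$, therefore lies in $[0,1]^s$ for all small $t>0$. That proof needs only small $t$, so (2) holds for $\mathbf w^\circ$ and every outcome $\hat S$. We conclude by Lemma 3.1. $\square$

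**Remark 3.4** Suppose that $\mathbf w^*\in[0,1]^s$, and let $F_0(\mathbf w^*)$ be the expected rank when each $i$ is selected independently with probability $w_i^*$. Lemma 3.1 applies to this random set too, so (2) also yields the inequality $F_0(\mathbf w^*)\ge\frac ns m$ of [4]. Consequently, the guarantee holds for every variant of pipage rounding that does not decrease $F_0$ in expectation, including the deterministic one of [1].

**Remark 3.5** As observed in [4], the bound $\frac ns m$ is attained. When $m=s$ and $M_i=\mathbf e_i\mathbf e_i^T$, every set of $n$ experiments has rank exactly $n$.

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.

[2] C. L. Atwood. Sequences converging to D-optimal designs of experiments. *Annals of Statistics*, 1:342–352, 1973.

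[3] J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, 17:1343–1415, 2008.

[4] M. Bouhtou, S. Gaubert, and G. Sagnol. Submodularity and randomized rounding techniques for optimal experimental design. *Electronic Notes in Discrete Mathematics*, 36:679–686, 2010.

[5] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

[6] R. Harman and M. Trnovská. Approximate D-optimal designs of experiments on the convex hull of a finite set of information matrices. *Mathematica Slovaca*, 59(6):693–704, 2009.

[7] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *Proceedings of SODA*, 2014. arXiv:1307.2274.

[8] J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Annals of Statistics*, 2:849–879, 1974.

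[9] F. Pukelsheim. On linear regression designs which maximize information. *Journal of Statistical Planning and Inference*, 4:339–364, 1980.

[10] F. Pukelsheim. *Optimal Design of Experiments*. Wiley, 1993.

[11] G. Sagnol. Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental designs. *Discrete Applied Mathematics*, 161(1–2):258–276, 2013. arXiv:1007.4152.

[12] Y. Yu. On the inclusion probabilities in some unequal probability sampling plans without replacement. *Bernoulli*, 18(1):279–289, 2012.
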